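# Bounding the Size of Horn Formulas Learned From Examples of Fixed Arity Over Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Horn formula learned from data is useful as an explanation only if it is small. The algorithms of Hermann and Salzer for finite totally ordered domains produce one clause per negative example. We ask how far any algorithm can reduce this number when the arity $\ell\ge4$ is fixed and the domain size $n$ grows.

We prove that every Horn-separable sample with at most $N$ positive examples, where $N\ge n$, can be separated by $O(Nn^{\gamma})$ clauses, with $\gamma=(\sqrt{\ell-1}-1)^2$. For a range of values of $N$, we construct samples that need $\Omega(Nn^{\lfloor\gamma\rfloor})$ clauses, one for each negative example. The bounds match when $\ell-1$ is a square. When $N$ is a fixed integer power of $n$, we determine the worst case within a factor $o(n)$, and in many cases within a constant. For arity five we determine it for all $N\ge n$, up to a polylogarithmic factor. The main tool is an upper bound theorem for unions of orthants that takes the size of the grid into account.

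**2012 ACM Subject Classification** Theory of computation → Machine learning theory; Mathematics of computing → Combinatorics

**Keywords and phrases** Horn clauses, signed logic, Horn closure, lower bounds, orthants, entropy.

## 1 Introduction and Summary of Results

In [7], Hermann and Salzer learn a Horn formula over an $n$-element chain from positive examples $T$ and negative examples $F$ of arity $\ell$. Their offline and online algorithms both create a clause for every member of $F$. Gil et al. [5] describe a Horn relation efficiently from the list of all its models. However, an example in [7] shows that $\ell(n-1)$ vectors can generate $n^\ell-1$ models. Neither result determines how small the formula can be made when negative examples far outnumber positive ones.

In the Boolean case, Kautz, Kearns, and Selman [9] showed that a Horn formula may have to be exponentially larger than a generating set of its models, as the arity grows. We fix the arity and let the chain grow. The problem then leads to counting the *corners* of a union of $s$ orthants in dimension $d=\ell-1$, that is, the minimal points outside the union.

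There are $O(s^{\lfloor d/2\rfloor})$ corners. This consequence of the Upper Bound Theorem for polytopes is known both for monomial ideals [1, 2] and in computational geometry [3, 8]. There are also at most $n^{d-1}$ corners, since they form an antichain. The first bound has the right order for $s\le n$, and the second for $s\ge n^{d-1}$. We know of no earlier result that lowers the exponent in between. For even $d$ and $s\ge n^2$, the two bounds together give only $n^{d-1}$.

We show that $n^r$ orthants have $O(n^{dr/(r+1)})$ corners for every fixed integer $r\ge1$, and that this is attained when $r+1$ divides $d$. Let $h_\ell(N,n)$ be the number of Horn clauses needed in the worst case for a separable sample with at most $N$ positive examples. For fixed $\ell\ge4$ and $N\ge n$, we obtain the following.

- **Clauses per positive example** (Corollary 11). With $\gamma=(\sqrt d-1)^2$, we have $h_\ell(N,n)=O(Nn^\gamma)$. With $b=\lceil\sqrt d\,\rceil$ and $n^{b-1}\le N\le n^b$, we have $h_\ell(N,n)=\Omega(Nn^{\lfloor\gamma\rfloor})$.
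- **Integer powers** (Corollary 12). For an integer $1\le r\le d$, the value $h_\ell(n^r,n)$ lies between $\Omega(n^{\lfloor\theta\rfloor})$ and $O(n^\theta)$, where $\theta=\max\{dr/(r+1),\ \ell-d/r\}$. If $d=r(r+1)$, the upper bound has an extra factor $\log^d n$. For instance, $h_{13}(n^2,n)=\Theta(n^8)$, whereas the earlier corner bounds give nothing below $n^{11}$.
- **Five variables** (Theorem 15). Up to a polylogarithmic factor, $h_5(N,n)$ equals $\min\{Nn,\ n^2\sqrt N,\ n^4\}$.

All lower bounds come from samples on which no two negative examples can share a clause. On these samples, the algorithms of [7] use exactly the minimum number of clauses. All upper bounds are attained by a variant of the offline algorithm of [7], within the same time bound.

Several ingredients come from elsewhere. Our first construction extends the familiar product of planar staircases (see [8]) and uses the closure example of [7]. The upper bound combines the proof of Shearer's entropy inequality [4] with the random-order encoding of Paturi, Pudlák, and Zane [10]. The ratio $r/(r+1)$ is the rate bound for locally recoverable codes [6], and a trade-off of similar shape is known for linear regenerating codes [11]. What makes these ideas applicable is Lemma 6: each coordinate of a corner can be recovered from binary prefixes of the others, and these prefixes jointly take few values.

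## 2 Preliminaries

We use the setting of [5, 7]. The domain is the chain $D=\{0,\dots,n-1\}$ with $n\ge2$. For $v\in D$, a *positive literal* has the form $x\ge v$ and a *negative literal* the form $x\le v$. A *Horn clause* is a disjunction of literals of which at most one is positive, and a *Horn formula* is a conjunction of such clauses. Formulas use only the variables $x_0,\dots,x_{\ell-1}$.

The order $\preceq$ and the operation $\min$ act on vectors componentwise, and $e_i$ is the $i$-th unit vector. The *Horn closure* $\mathrm{HC}(T)$ consists of the minima of all nonempty subsets of $T$. A Horn clause satisfied by $T$ is also satisfied by $\mathrm{HC}(T)$ [5]. The definition immediately gives the following form of Proposition 1 of [7].

▶ **Proposition 1.** *A vector $f$ lies in $\mathrm{HC}(T)$ if and only if, for every coordinate $j$, some $t\in T$ satisfies $t\succeq f$ and $t_j=f_j$.*

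A *sample* is a pair $(T,F)$ of nonempty subsets of $D^\ell$. It is *separable* if $\mathrm{HC}(T)\cap F=\emptyset$. A *separator* is a Horn formula satisfied by every $t\in T$ and falsified by every $f\in F$. Thus $h_\ell(N,n)$ is the least $h$ such that every separable sample with $|T|\le N$ has a separator with at most $h$ clauses.

A separable sample is *incompressible* if no Horn clause satisfied by $T$ is falsified by two members of $F$. Its separators have at least $|F|$ clauses. The property persists when negative examples are removed. It also persists when the chain is extended at the top, since a Horn clause over the longer chain restricts to a Horn clause or to *true*.

Throughout, $\ell\ge4$ and $d=\ell-1$. Logarithms are binary. Except in running times, implied constants may depend on $\ell$ and on the integer parameters $b,r,Q$, and $n$ is sufficiently large.

## 3 Slices and Corners

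A set $S\subseteq D^d$ *covers* a vector $x$ if $x\preceq t$ for some $t\in S$. A *corner* of $S$ is a minimal uncovered vector of $D^d$, and $K(S)$ is the set of corners. An uncovered vector $a$ is a corner exactly when $a-e_i$ is covered for every $i$ with $a_i>0$.

Write $x_{-j}$ for $x$ without its coordinate $j$. The *slices* of $T$ are the sets
$$S_{j,v}=\{t_{-j}\mid t\in T,\ t_j=v\}.$$
To a corner $a$ of $S_{j,v}$ we assign the Horn clause
$$c(j,v,a)=\bigvee_{i\ne j}(x_i\le a_i-1)\ \vee\ (x_j\le v-1)\ \vee\ (x_j\ge v+1),$$
omitting literals whose constant lies outside $D$. It is falsified exactly when $x_j=v$ and $x_{-j}\succeq a$. Hence $T$ satisfies it.

The offline algorithm of [7] takes the thresholds of a clause directly from the negative example. Algorithm 1 first lowers them to a corner, so that different examples may yield the same clause.

**Algorithm 1** Learn Horn Formula From Corners

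**Input:** A sample $(T,F)$.
**Output:** A separator, or $\bot$ if none exists.

```
1: function LEARN_FROM_CORNERS(F, T)
2:     Φ ← ∅
3:     for all f ∈ F do
4:         j ← first coordinate such that S_{j,f_j} does not cover f_{-j}
5:         if there is no such j then return ⊥
6:         a ← f_{-j}
7:         for all i ≠ j, one after the other, do
8:             a_i ← max({0} ∪ {t_i + 1 | t ∈ S_{j,f_j}, t_k ≥ a_k for all k ∉ {i,j}})
9:         Φ ← Φ ∪ {c(j, f_j, a)}
10:    return the conjunction of Φ
```

▶ **Proposition 2.** *On a separable sample, Algorithm 1 returns in time $O(|F|\,|T|\,\ell^2\log n)$ a separator with at most*
$$\min\Big\{|F|,\ \sum_{j=0}^{\ell-1}\sum_{v\in D}|K(S_{j,v})|\Big\}$$
*clauses.*

**Proof.** By Proposition 1, line 4 succeeds exactly when $f\notin\mathrm{HC}(T)$. Line 8 lowers $a_i$ to the least value that leaves $a$ uncovered. Afterwards $a_i=0$ or $a-e_i$ is covered, and this remains true when other components decrease. The final $a$ is therefore a corner with $a\preceq f_{-j}$, so $f$ falsifies the clause on line 9.

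For each $f$, lines 4 and 8 make $O(\ell)$ scans of $T$, each in time $O(|T|\,\ell\log n)$. Storing $\Phi$ in a binary trie removes duplicates in time $O(\ell\log n)$ per clause. ◀

## 4 Forcing One Clause per Negative Example

In general, a single clause may replace many of the clauses $c(j,v,a)$. It may span several slices, or have its positive literal on another variable. Few additional positive examples suffice to exclude both possibilities.

▶ **Lemma 3.** *Let $S\subseteq D^d$ have at least one corner, and let $\rho$ be an integer with $1\le\rho\le n/2$. There is an incompressible sample of arity $\ell$ with $|T|\le\rho|S|+\ell n$ and $|F|=\rho|K(S)|$.*

**Proof.** Let $\mathit{top}=(n-1,\dots,n-1)\in D^d$. Let $G$ consist of the $d(n-1)+1$ vectors that differ from $\mathit{top}$ in at most one coordinate, so that $\mathrm{HC}(G)=D^d$. With $V=\{0,2,\dots,2\rho-2\}$, put
$$T=(V\times S)\ \cup\ \{(v+1,\mathit{top})\mid v\in V\}\ \cup\ (\{n-1\}\times G),\qquad F=V\times K(S).$$
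The cardinalities are as claimed. We have $S_{0,v}=S$ for $v\in V$, so the sample is separable by Proposition 1. For every $v\in V$, taking minima shows that $\mathrm{HC}(T)$ contains

1. $(n-1,x)$ for all $x\in D^d$;
2. $(v+1,x)$ for all $x\in D^d$;
3. $(v,x)$ for all $x$ covered by $S$.

Suppose that a Horn clause satisfied by $T$ is falsified by distinct $(v,a),(v',a')\in F$ with $v\le v'$. If it has no positive literal on $x_0$, then $(n-1,a)$ falsifies it too, contradicting item 1. So its only positive literal is on $x_0$. The vectors falsifying it then form a set $I\times\{x\mid x\succeq p\}$, where $I$ is an interval and $p\in D^d$.

If $v<v'$, this set contains $(v+1,a)$, contradicting item 2. If $v=v'$, it contains $(v,\min(a,a'))$. The minimum of two distinct corners is covered, which contradicts item 3. ◀

It remains to find small sets with many corners. Disjoint blocks of coordinates serve this purpose, because their generators add up while their corners multiply.

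▶ **Lemma 4.** *For every integer $b\ge2$ there is a set $S\subseteq D^d$ with $|S|\le dn^{b-1}$ and $|K(S)|\ge n^{d-\lceil d/b\rceil}/d!$.*

**Proof.** Partition the coordinates into $\lceil d/b\rceil$ nonempty blocks of size at most $b$. For each block, put into $S$ all vectors whose components sum to $n-2$ on the block and equal $n-1$ outside it. Each block contributes at most $n^{b-1}$ vectors.

A vector is uncovered exactly when each of its block sums is at least $n-1$. Hence every vector with all block sums equal to $n-1$ is a corner. A block of size $k$ admits $\binom{n+k-2}{k-1}\ge n^{k-1}/(k-1)!$ such assignments. Multiplying over the blocks gives the bound. ◀

▶ **Theorem 5.** *Let $b\ge2$ be a fixed integer and $n^{b-1}\le N\le n^b$. There is an incompressible sample of arity $\ell$ with $|T|\le N$ and*
$$|F|=\Omega\big(N\,n^{\ell-b-\lceil d/b\rceil}\big).$$

**Proof.** Apply Lemmas 4 and 3 over the chain of size $n'=\lfloor n/(2\ell)\rfloor$, with $\rho=\min\{\lfloor n'/2\rfloor,\lfloor N/n^{b-1}\rfloor\}$. Then
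$$|T|\le\rho d(n')^{b-1}+\ell n'\le2\ell\rho(n')^{b-1}\le\rho n^{b-1}\le N.$$
Since $1\le N/n^{b-1}\le n$, we have $\rho=\Omega(N/n^{b-1})$. The claim follows from $|F|=\Omega(\rho\,n^{d-\lceil d/b\rceil})$. ◀

## 5 Counting Corners

We now bound what any construction can achieve. Fix $S\subseteq D^d$ and number the coordinates $1,\dots,d$. Let $U$ consist of the vectors $t+(1,\dots,1)$ for $t\in S$, together with the $d$ vectors having one component $0$ and all others $n$. Put $\sigma=\log(|S|+d)$. Every corner $a$ has two properties.

**(C1)** No $u\in U$ satisfies $u_k>a_k$ for all $k$.

**(C2)** For every $i$ there is a *witness* $u^i\in U$ with $u^i_i=a_i$ and $u^i_k>a_k$ for all $k\ne i$.

The first holds because $a$ is uncovered. For the second, if $a_i>0$, take $t\in S$ covering $a-e_i$. It does not cover $a$, so $t_i=a_i-1$, and $t+(1,\dots,1)$ is a witness. If $a_i=0$, one of the $d$ additional vectors is a witness. We fix a choice of witnesses for each corner.

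Write the numbers $0,\dots,n$ with $L=\lceil\log(n+1)\rceil$ bits, most significant bit first. Note that $2^L\le2n$. Let $\tau(i,k)$ be the length of the longest common prefix of $a_k$ and $u^i_k$. Thus $\tau(i,i)=L$, and $\tau(i,k)<L$ for $k\ne i$. We call the matrix $\tau$ the *type* of $a$. For the next three lemmas, fix a type whose set of corners $K_\tau$ is nonempty.

A *cell* is a pair $(k,y)$ with $1\le k\le d$ and $1\le y\le L$. It addresses the $y$-th bit of $a_k$. For a set $A$ of cells, $a|_A$ denotes the addressed bits. Define
$$Y_i=\{(k,y)\mid y\le\tau(i,k)\},\qquad X_i=\{(k,y)\in Y_i\mid k\ne i\}.$$

▶ **Lemma 6.** *As $a$ ranges over $K_\tau$, the string $a|_{Y_i}$ takes at most $2^\sigma$ values, and $a|_{X_i}$ determines $a_i$.*

**Proof.** The first claim holds because $a$ agrees on $Y_i$ with a member of $U$.

For $k\ne i$ we have $a_k<u^i_k$, so the bit after their common prefix is $0$ in $a_k$ and $1$ in $u^i_k$. Let $\bar a_k$ be the $L$-bit number formed by this prefix, then a $0$, then only ones. It is determined by $\tau$ and $a|_{X_i}$, and it satisfies $a_k\le\bar a_k<u^i_k$. We claim that
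$$a_i=\max\{u_i\mid u\in U,\ u_k>\bar a_k\text{ for all }k\ne i\}.$$
The witness $u^i$ is eligible on the right and has $u^i_i=a_i$. An eligible $u$ with $u_i>a_i$ would violate (C1). ◀

Let $a$ be uniformly distributed on $K_\tau$, and write $H(A)$ for the Shannon entropy of $a|_A$. The *multiplicity* $m(z)$ of a cell $z$ is the number of indices $i$ with $z\in Y_i$. It lies between $1$ and $d$. Put
$$B_q=\{z\mid m(z)\ge q\},\qquad \eta=\log|K_\tau|=H(B_1).$$

Cells of high multiplicity are known to many witnesses, which limits their entropy. Cells of low multiplicity are seldom needed for recovery, so they can often be omitted from an encoding. The next two lemmas make this precise.

▶ **Lemma 7.** *We have $\sum_{q\ge1}H(B_q)\le d\sigma$.*

**Proof.** List the cells by nonincreasing multiplicity. Let $\omega(z)$ be the entropy of the bit at $z$, conditioned on the bits at all earlier cells. Each $B_q$ is an initial segment of the list, so $H(B_q)=\sum_{z\in B_q}\omega(z)$.

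Conditioning does not increase entropy, so the chain rule also gives $H(Y_i)\ge\sum_{z\in Y_i}\omega(z)$. By Lemma 6,
$$\sum_{q\ge1}H(B_q)=\sum_z m(z)\,\omega(z)\le\sum_{i=1}^dH(Y_i)\le d\sigma.\qquad◀$$

▶ **Lemma 8.** *For every integer $q\ge1$,*
$$\eta\le H(B_q)+\sum_{z:\,m(z)<q}\Big(1-\frac1{m(z)}\Big).$$

**Proof.** Take any order of the coordinates. Call a cell $z=(k,y)$ *omitted* if $k$ comes first among the $m(z)$ indices $i$ with $z\in Y_i$. Otherwise call it *kept*.

The bits at the kept cells determine $a$. To see this, suppose that all components preceding $i$ have been recovered. Each cell $(k,y)\in X_i$ is kept or has $k$ preceding $i$. So $a|_{X_i}$ is known, and Lemma 6 yields $a_i$.

Consequently, $\eta$ is at most $H(B_q)$ plus the number of kept cells outside $B_q$. Under a uniformly random order, $z$ is kept with probability $1-1/m(z)$. Taking expectations proves the lemma. ◀

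For an integer $Q\ge3$, define
$$w_Q=\max_{m\in\{1,2,\dots\}}(Q-m)\Big(1-\frac1m\Big)>0.$$
Passing from $m$ to $m+1$ changes the maximized expression by $Q/(m(m+1))-1$. Call $Q$ *exceptional* if it is a product of two consecutive integers. The maximizer is unique unless $Q$ is exceptional, in which case there are two consecutive maximizers. Moreover, for every integer $r\ge1$,
$$w_Q=\frac{Qr}{r+1}-r\qquad\text{whenever } r(r+1)\le Q\le(r+1)(r+2).\tag{1}$$

Multiplying a bound for one type by the number of types would cost a polylogarithmic factor. For nonexceptional $Q$ we avoid this loss, since the bounds decay geometrically away from the best types.

▶ **Theorem 9.** *Let $d$ and the integer $Q\ge3$ be fixed. Every $S\subseteq D^d$ satisfies*
$$|K(S)|=O\Big(\big((|S|+1)\,n^{w_Q}\big)^{d/Q}\Big),$$
*with an additional factor $\log^dn$ if $Q$ is exceptional.*

**Proof.** Put $g(m)=\max\{Q-m,0\}\,(1-1/m)$. Summing Lemma 8 over $q=1,\dots,Q$ and applying Lemma 7 gives
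$$Q\eta\le d\sigma+\sum_z g(m(z)).$$
Call $m$ *optimal* if $g(m)=w_Q$. There is an $\varepsilon>0$, depending only on $Q$, such that $g(m)\le w_Q-\varepsilon$ for all other $m$. Let $\lambda_k$ be the number of cells $(k,y)$ whose multiplicity is not optimal. It depends only on column $k$ of $\tau$. There are $dL$ cells, so
$$|K_\tau|\le\big((|S|+d)(2n)^{w_Q}\big)^{d/Q}\prod_{k=1}^d2^{-\varepsilon\lambda_k/Q}.\tag{2}$$

We count the columns with $\lambda_k=\lambda$. The multiplicity of $(k,y)$ is nonincreasing in $y$. Hence the positions of optimal multiplicity form an interval $J\subseteq\{1,\dots,L\}$ with $L-\lambda$ elements. Consider an entry $y=\tau(i,k)$ with $i\ne k$.

- If $y$ and $y+1$ are not both in $J$, then $y\le\lambda$ or $y\ge L-\lambda$. This leaves at most $2\lambda+1$ values.
- If both are in $J$, the multiplicity drops between them from one optimal value to another. This is impossible unless $Q$ is exceptional, and then it happens for at most one $y$.

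So there are at most $E\,(2\lambda+2)^{d-1}$ such columns, where $E=L$ for exceptional $Q$ and $E=1$ otherwise. Summed over all types, the product in (2) is therefore at most
$$\Big(E\sum_{\lambda\ge0}(2\lambda+2)^{d-1}\,2^{-\varepsilon\lambda/Q}\Big)^d=O(E^d).\qquad◀$$

For $Q=(r+1)^2$ we have $w_Q=r^2$. Hence $|S|\le n^r$ implies $|K(S)|=O(n^{dr/(r+1)})$. If $r+1$ divides $d$, then Lemma 4, applied with $b=r+1$ over a chain of size $\lfloor n/d\rfloor$, attains this order.

## 6 Bounding the Number of Clauses

We sum Theorem 9 over the slices and compare the result with Theorem 5.

▶ **Theorem 10.** *Let $\ell$ and the integer $Q\ge3$ be fixed, and let $N\ge n$. On every separable sample with $|T|\le N$, Algorithm 1 returns*
$$O\Big((Nn^{w_Q})^{d/Q}\;n^{\max\{0,\,1-d/Q\}}\Big)$$
*clauses, with an additional factor $\log^dn$ if $Q$ is exceptional.*

**Proof.** For each $j$, the $n$ numbers $|S_{j,v}|+1$ sum to at most $2N$. If $d\ge Q$, their $(d/Q)$-th powers sum to at most $(2N)^{d/Q}$. If $d<Q$, concavity bounds this sum by $n^{1-d/Q}(2N)^{d/Q}$. Now apply Proposition 2 and Theorem 9. ◀

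The choice $Q=d$ makes the bound linear in $N$, so it limits the number of clauses per positive example.

▶ **Corollary 11.** *Let $\ell\ge4$ be fixed, $\gamma=(\sqrt d-1)^2$, and $b=\lceil\sqrt d\,\rceil$. Then $h_\ell(N,n)=O(Nn^\gamma)$ for all $N\ge n$, and $h_\ell(N,n)=\Omega(Nn^{\lfloor\gamma\rfloor})$ for $n^{b-1}\le N\le n^b$. In particular, if $\ell=b^2+1$, then throughout the latter range*
$$h_\ell(N,n)=\Theta\big(Nn^{(b-1)^2}\big).$$

**Proof.** We have $(d-m)(1-1/m)=\gamma-(m-\sqrt d)^2/m$. So $w_d\le\gamma$, with strict inequality unless $d$ is a square. Apply Theorem 10 with $Q=d$. An exceptional $d$ is not a square, so the logarithmic factor is absorbed.

For the lower bound, let $c=\lceil2\sqrt d\,\rceil$. Then $b=\lceil c/2\rceil$ and $b(c-b)=\lfloor c^2/4\rfloor\ge d$, whence $b+\lceil d/b\rceil\le c$. The exponent of $n$ in Theorem 5 is thus at least $\ell-c=\lfloor\gamma\rfloor$. ◀

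▶ **Corollary 12.** *Let $\ell\ge4$ and the integer $r$ with $1\le r\le d$ be fixed. Put $\theta=\max\{dr/(r+1),\ \ell-d/r\}$. Then*
$$h_\ell(n^r,n)=\Omega(n^{\lfloor\theta\rfloor})\qquad\text{and}\qquad h_\ell(n^r,n)=O(n^\theta),$$
*where the upper bound has an additional factor $\log^dn$ if $d=r(r+1)$.*

**Proof.** Suppose first that $d\ge r(r+1)$, so that $\theta=dr/(r+1)$. Theorem 5 with $b=r+1$ gives the exponent $d-\lceil d/(r+1)\rceil=\lfloor\theta\rfloor$. For the upper bound take $Q=\min\{d,\ r(r+1)+1\}$. Exceptional numbers are even, so $Q$ is exceptional only if $d=r(r+1)$. By (1), $n^rn^{w_Q}=n^{Qr/(r+1)}$, and Theorem 10 gives the claim.

Now suppose that $d<r(r+1)$, so that $r\ge2$ and $\theta=\ell-d/r$. Theorem 5 with $b=r$ gives the exponent $\ell-\lceil d/r\rceil=\lfloor\theta\rfloor$. Take the odd number $Q=r(r+1)-1\ge d$. By (1) with $r-1$ in place of $r$, we have $r+w_Q=1+Q(r-1)/r$. The exponent in Theorem 10 is then
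$$\frac dQ+\frac{d(r-1)}r+1-\frac dQ=\theta.\qquad◀$$

Wherever these bounds match, they also settle the case of at most $M$ negative examples. The worst-case number of clauses is then $\Theta(\min\{M,h_\ell(N,n)\})$, because our samples remain incompressible when negative examples are removed.

## 7 Five Variables

For at most four variables and $N\ge n$, the classical bound of $O(s^{\lfloor d/2\rfloor})$ corners gives $O(N)$ clauses. Arity five is the first where more can be needed. Corollary 12 places $h_5(n^3,n)$ between $n^3$ and $n^{11/3}$, and we show that the true exponent is $7/2$.

The improved construction splits each value into two digits. The high digits form one block of four coordinates, and the low digits form two blocks of two.

▶ **Lemma 13.** *Let $\mu\ge1$ and $\nu\ge2$ be integers with $\mu\nu\le n$. There is a set $S\subseteq D^4$ with $|S|\le2\mu^3\nu$ and $|K(S)|\ge\mu^3\nu^2/6$.*

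**Proof.** Consider vectors $\nu y+z$ with $y\in\{0,\dots,\mu-1\}^4$ and $z\in\{0,\dots,\nu-1\}^4$. Write $|y|$ for the sum of the components of $y$. Let $S$ consist of the vectors of two kinds:

1. $|y|=\mu-2$, and all components of $z$ equal $\nu-1$;
2. $|y|=\mu-1$, one of the pairs $(z_1,z_2)$ and $(z_3,z_4)$ has sum $\nu-2$, and the other equals $(\nu-1,\nu-1)$.

Then $|S|\le\mu^3(1+2(\nu-1))\le2\mu^3\nu$.

Let $a=\nu y+z$ with $|y|=\mu-1$ and $z_1+z_2=z_3+z_4=\nu-1$. There are $\binom{\mu+2}3\nu^2\ge\mu^3\nu^2/6$ such vectors. If $\nu y'+z'\in S$ covered $a$, we would have $y'\succeq y$, hence $y'=y$ and $z'\succeq z$. This is impossible, as one pair of $z'$ has sum $\nu-2$.

If $z_k>0$, then $a-e_k$ is covered by a vector of the second kind. If $z_k=0<y_k$, it is covered by one of the first kind. So $a$ is a corner. ◀

▶ **Lemma 14.** *Every $S\subseteq D^4$ has $O\big(\sqrt{(|S|+1)\,n^3}\,\log^{12}n\big)$ corners.*

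**Proof.** Fix one of the at most $L^{12}$ types. Lemma 8 with $q=2$ gives $H(B_2)\ge\eta$. Since also $H(B_1)=\eta$ and $H(B_3)\ge H(B_4)$, Lemma 7 yields
$$\eta+H(B_4)\le2\sigma.\tag{3}$$

Let $c=\tau(i,k)$ be a smallest entry of $\tau$, so that $i\ne k$. The first $c$ cells of every coordinate lie in $B_4$. The two components other than $a_i$ and $a_k$, together with the first $c$ bits of $a_k$, contain all bits of $a|_{X_i}$. By Lemma 6 they determine $a_i$, and then also $a_k$. Therefore
$$\eta\le2L+c,\tag{4}$$
$$\eta\le H(B_4)+2(L-c).\tag{5}$$
Adding (3), (5), and twice (4) gives $4\eta\le2\sigma+6L$. Thus $|K_\tau|\le\sqrt{(|S|+4)(2n)^3}$ for every type. ◀

▶ **Theorem 15.** *For arity five, the following hold.*

- *If $n\le N\le n^2$, then $h_5(N,n)=\Theta(Nn)$.*
- *If $n^2\le N\le n^4$, then $h_5(N,n)$ is $\Omega(n^2\sqrt N)$ and $O(n^2\sqrt N\log^{12}n)$.*
- *If $N\ge n^4$, then $h_5(N,n)=\Theta(n^4)$.*

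**Proof.** The first claim is Corollary 11 with $b=2$. For the third, each of the $5n$ slices has at most $n^3$ corners, and Theorem 5 with $b=4$ and $n^4$ positive examples gives the lower bound.

In the middle range, the Cauchy–Schwarz inequality gives $\sum_v\sqrt{|S_{j,v}|+1}\le\sqrt{2Nn}$ for each $j$. The upper bound follows from Proposition 2 and Lemma 14.

For the lower bound, apply Lemmas 13 and 3 over the chain of size $n'=\lfloor n/3\rfloor$, with
$$\rho=\lfloor n'/2\rfloor,\qquad\mu=\min\{\rho,\lfloor\sqrt N/n\rfloor\},\qquad\nu=\lfloor n'/\mu\rfloor.$$
Then $|T|\le2\rho\mu^3\nu+5n'\le6\mu^2(n')^2\le N$. Since $\mu=\Omega(\sqrt N/n)$ and $\mu\nu\ge n'/2$, the resulting incompressible sample has $|F|\ge\rho\mu^3\nu^2/6=\Omega(n^2\sqrt N)$. ◀

## 8 Concluding Remarks

For fixed arity, one clause per negative example is unavoidable in the worst case up to a threshold that depends on the number of positive examples and the length of the chain. This holds for offline and online learners alike. We located the threshold up to a constant factor for infinitely many arities and ranges of $N$, and Algorithm 1 stays within it there.

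We have not determined the exponent for all arities and all $N$. The case of five variables shows that neither Theorem 5 nor Theorem 10 is always tight. Our constants depend on $\ell$, so the results also leave open the case where the arity grows with the chain.
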